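\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal submodular maximization within a random sample subject to matroid constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling-based greedy algorithms keep each element with probability $p$, choose a solution among the kept elements, and compete with the optimum of the whole ground set. For a monotone submodular function and a matroid their guarantee is $\min\{p,1/2\}$. We show that the best ratio achievable in polynomial time by a solution inside the sample is $\min\{p,1-1/e\}$, up to an arbitrarily small $\epsilon$. In particular, a random $1/e$ fraction of the elements can be destroyed with no loss in the approximation ratio. Our algorithm computes a fractional solution on the whole ground set and then moves it into the sample by a new variant of pipage rounding, which makes no value query. We also study algorithms whose queries are confined to the sample. They reach the same ratio with nearly linearly many queries under a cardinality constraint, and with $2^{O(r/\epsilon^2)}n$ queries under any matroid of rank $r$. In polynomial time they reach, for any matroid, a smaller ratio that still improves on the earlier ones for all $1/2<p<1$.
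\end{abstract}

\section{Introduction}

Constrained submodular maximization models many selection problems with diminishing returns. Often only a random part of the ground set can be used, either because the data have been subsampled or because some candidates turn out to be unavailable. Let $R$ contain each of the $n$ elements independently with probability $p$. This paper is about finding a feasible set $S\subseteq R$ whose expected value is a large fraction of the optimum over \emph{all} elements.

There are two obstacles. The first is statistical: even for a linear function, the sample may contain only a $p$ fraction of the optimal value. The second is computational: the problem is hard even for $p=1$. One would expect the two losses to multiply. We group the earlier work by the role that the random subset plays.

$\bullet$ \textit{A single sample:} Feldman, Harshaw and Karbasi \cite{FHK,HKFK} found that, on a $k$-extendible system, Greedy keeps its ratio $\frac1{k+1}$ for monotone functions when it is run on a sample with $p=\frac1{k+1}$. Li, Shin and Tsourdos \cite{LST} added the decreasing thresholds of \cite{BV} and left $p$ free. The guarantee of their algorithm, SDTGA, is $\min\{p,\frac1{k+1}\}-\epsilon$, the minimum of the two factors. They set aside the range $p>\frac1{k+1}$, where this bound no longer grows. For $k=1$, which is the class of matroids \cite{Mestre}, the bound stops at $1/2$. The best ratio at $p=1$ is however $1-1/e$ \cite{CCPV,NW}. Applying that guarantee to the sample gives only the product $p(1-1/e)$.

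$\bullet$ \textit{A fresh sample in each step:} Stochastic Greedy \cite{Lazier} attains $1-1/e-\epsilon$ under a cardinality constraint. For matroids, recent algorithms perform swaps at the times of a Poisson process \cite{GKSS} or after each block of a randomly ordered stream \cite{BFLS}. These algorithms draw on nearly the whole ground set as $\epsilon\to0$.

$\bullet$ \textit{Randomly available elements:} Stochastic probing \cite{ASW} and stochastic maximization with queries \cite{MY} also restrict the solution to a random set. They compete with the best policy or the best available solution, either of which can be worth only a $p$ fraction of our benchmark.

The bound of \cite{LST} raises a question that does not seem to have been asked. Is the minimum a peculiarity of Greedy, or does it persist when $1/2$ is replaced by the true computational threshold $1-1/e$?

We show that it persists: the optimal ratio for matroids is $\min\{p,1-1/e\}$ (Theorem~\ref{thm:main}). The main ingredient is a rounding theorem (Theorem~\ref{thm:round}). For $p\geq1-1/e$ and any point $y$ of the matroid polytope, it finds an independent subset of $R$ with marginals $1-e^{-y_u}$. For every submodular function at once, this subset is at least as good in expectation as a set drawn independently with the same marginals. The procedure builds on pipage rounding \cite{AS,CCPV}. Its new features are that $e^{y_u}$ takes the place of $y_u$ as the martingale, and that the walk is steered by the sample.

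Theorem~\ref{thm:main} may query elements outside $R$, as is natural when elements fail after a plan has been made. If the purpose of sampling is to avoid reading the data, the queries should stay inside $R$, as they do in SDTGA. Section~\ref{sec:sample} treats this stricter model. There we reach $\min\{p,1-1/e\}-\epsilon$ in polynomial time for cardinality constraints and for matroids of rank $O(\log n)$. For general matroids we improve the earlier polynomial-time bounds in this model but do not close the gap. Table~\ref{tab} compares the results with the best earlier bounds known to us.

\begin{table}[H]
\caption{Ratios for Monotone Functions within a $p$-Sample ($\epsilon$ Omitted)}
\label{tab}
\centering
\begin{tabular}{|l|l|l|c|c|l|}
\hline
\textbf{Algorithm} & \textbf{Constraint} & \textbf{Access} & \textbf{Ratio} & $p=1-\frac1e$ & \textbf{Queries}\\ \hline
SDTGA \cite{LST,FHK} & matroid & sample & $\min\{p,\frac12\}$ & 0.500 & $O(\frac{pn}{\epsilon}\ln\frac r\epsilon)$\\ \hline
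\cite{CCPV} run on $R$ & matroid & sample & $p(1-\frac1e)$ & 0.400 & polynomial\\ \hline
Theorem \ref{thm:main} & matroid & full & $\min\{p,1-\frac1e\}$ & 0.632 & polynomial\\ \hline
Theorem \ref{thm:card} & cardinality & sample & $\min\{p,1-\frac1e\}$ & 0.632 & $O(\frac{pn}{\epsilon}\ln\frac r\epsilon)$\\ \hline
Theorem \ref{thm:fpt} & matroid & sample & $\min\{p,1-\frac1e\}$ & 0.632 & $2^{O(r/\epsilon^2)}n$\\ \hline
Theorem \ref{thm:poly} & matroid & sample & see (\ref{eq:curve}) & 0.541 & polynomial\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

This section fixes the notation and states the known results that we use.

\begin{definition}
(Submodularity) For $f:2^\N\to\mathbb R$, let $\Delta f(u|S)=f(S+u)-f(S)$. The function is \textit{submodular} if $\Delta f(u|A)\geq\Delta f(u|B)$ whenever $A\subseteq B$ and $u\notin B$. It is \textit{monotone} if all marginal gains are non-negative.
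\end{definition}

Objective functions are non-negative and satisfy $f(\emptyset)=0$. The constraint is a matroid $(\N,\I)$ of rank $r$ on $n$ elements, and $OPT$ maximizes $f$ over $\I$. The function and the matroid are given by oracles. Real arithmetic, including the exponential function, has unit cost.

\begin{definition}
(Sample and access) A \textit{$p$-sample} $R$ contains each element of $\N$ independently with probability $p>0$. An algorithm has \textit{ratio} $c$ if it returns an independent set $S\subseteq R$ with $\E[f(S)]\geq c\,f(OPT)$. With \textit{full access} it may query any subset of $\N$. With \textit{sample access} it may query only subsets of $R$.
\end{definition}

Throughout the paper,
\[
\alpha=1-1/e,\qquad q=\min\{p,\alpha\},\qquad \lambda=q/\alpha .
\]

\begin{definition}
(Multilinear extension) \cite{CCPV} For $x\in[0,1]^\N$, $F(x)$ is the expected value of $f$ on a set that contains each $u$ independently with probability $x_u$.
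\end{definition}

The function $F$ is affine in each coordinate, and submodularity gives $\partial_u\partial_vF\leq0$. If $f$ is also monotone, then $\partial_uF\geq0$ and, for every set $A$,
\begin{equation}\label{eq:grad}
f(A)-F(x)\leq F(x\vee\one_A)-F(x)\leq\sum_{u\in A}(1-x_u)\,\partial_uF(x).
\end{equation}

\begin{definition}
(Polytopes) The \textit{matroid polytope} $\mathcal P$ and the \textit{base polytope} $\mathcal B$ are the convex hulls of the indicator vectors of the independent sets and of the bases, respectively.
\end{definition}

Every edge of $\mathcal B$ is parallel to some $\one_u-\one_v$. Submodular minimization allows us, in polynomial time, to raise a point of $\mathcal P$ to a point of $\mathcal B$, and to intersect $\mathcal B$ with a line in direction $\one_u-\one_v$ \cite{Schrijver}.

\begin{claim}\label{cl:partner}
If $y\in\mathcal B$ and $0<y_u<1$, then there are $v\neq u$ and $\delta>0$ with $y\pm\delta(\one_u-\one_v)\in\mathcal B$.
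\end{claim}
\begin{IEEEproof}
The point $y$ lies in the relative interior of the smallest face that contains it. This face has integral vertices, so coordinate $u$ is not constant on it. Hence one of its edges has direction $\one_u-\one_v$.
\end{IEEEproof}

\begin{claim}\label{cl:pipage}
\cite{CCPV,CVZ} Given $x\in\mathcal P$, one can sample $S\in\I$ in polynomial time, without value queries, so that $\Pr[u\in S]=x_u$ for all $u$ and $\E[f(S)]\geq F(x)$ for every submodular $f$.
\end{claim}

\begin{claim}\label{cl:mcg}
\cite{FNS} Given $T\in(0,1]$ and $\epsilon>0$, Measured Continuous Greedy finds in polynomial time a point $y\in\mathcal P$ such that $z_u=1-e^{-Ty_u}$ satisfies $\E[F(z)]\geq(Te^{-T}-\epsilon)f(OPT)$. For monotone $f$ the factor improves to $1-e^{-T}-\epsilon$.
\end{claim}

The form of $z$ comes from the update rule in \cite{FNS}. Each of $L$ rounds chooses an independent set and multiplies $1-z_u$ by $1-T/L$ for its members. If $y$ is the average indicator vector of these sets, the result is $1-(1-T/L)^{Ly_u}=1-e^{-Ty_u}+O(1/L)$. For polynomially large $L$ the error is absorbed in $\epsilon$.

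\section{Algorithm and Analysis}

This section presents the rounding procedure and derives the optimal ratio with full access.

\subsection{Algorithm}

The algorithm maintains two vectors. The vector $z$ carries the value $F(z)$, and the vector $y\in\mathcal B$ certifies feasibility. The elements take turns in a fixed order. The two vectors are linked by the bounds $z_v\leq g_v(y_v)$, where
\[
g_v(t)=\begin{cases}\lambda(1-e^{-t}) & \text{before the turn of } v,\\ t & \text{after the turn of } v.\end{cases}
\]

During the turn of $u$, the coordinate $y_u$ walks from its current value $a>0$ to either $0$ or $b$, where
\begin{equation}\label{eq:param}
b=\min\{1,\tfrac53a\},\qquad h(t)=\frac{e^t-1}{e^b-1},\qquad \pi=h(a),\qquad \rho=\min\{\pi,p\}.
\end{equation}
The end of the walk, called the \emph{target}, is drawn in advance and depends on whether $u\in R$.

In one step, $u$ trades mass with the first partner $v$ that satisfies Claim~\ref{cl:partner}. Consider the points of $\mathcal B$ of the form $y+t(\one_u-\one_v)$ whose $u$-coordinate is at most $b$. They form a segment with ends $y^-$ and $y^+$, where $y^-_u<y_u<y^+_u$. Define $\mu^-,\mu^+>0$ by
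\begin{equation}\label{eq:mu}
\mu^-+\mu^+=1,\qquad \mu^-h(y^-_u)+\mu^+h(y^+_u)=h(y_u).
\end{equation}
The sign $\sigma\in\{-,+\}$ of the step is drawn with probability
\begin{equation}\label{eq:sign}
\mu^\sigma\frac{h(y^\sigma_u)}{h(y_u)}\ \text{ if the target is } b,\qquad
\mu^\sigma\frac{1-h(y^\sigma_u)}{1-h(y_u)}\ \text{ if the target is } 0 .
\end{equation}
The step itself is
\begin{equation}\label{eq:update}
z_u\leftarrow z_u\frac{h(y^\sigma_u)}{h(y_u)},\qquad
z_v\leftarrow z_v\frac{g_v(y^\sigma_v)}{\mu^-g_v(y^-_v)+\mu^+g_v(y^+_v)},\qquad
y\leftarrow y^\sigma .
\end{equation}
The second denominator is positive because $y_v^->y_v\geq0$.

\begin{algorithm}[H]
\caption{Rounding into a sample}\label{alg}
\textbf{Input:} $\I$, $p$, a $p$-sample $R$, $y\in\mathcal P$, and $z$ with $0\leq z_u\leq\lambda(1-e^{-y_u})$ for all $u$\\
\textbf{Output:} A set $S\in\I$ with $S\subseteq R$
\begin{algorithmic}[1]
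\State raise $y$ to a point of $\mathcal B$
\For{$u\in\N$}
  \If{$y_u>0$}
    \State $a\leftarrow y_u$, and define $b,h,\pi,\rho$ by (\ref{eq:param})
    \If{$u\in R$}
      \State the target is $b$ with probability $\rho/p$, and otherwise $0$
    \Else
      \State the target is $b$ with probability $(\pi-\rho)/(1-p)$, and otherwise $0$
    \EndIf
    \While{$0<y_u<b$}
      \State find $v,y^\pm,\mu^\pm$, draw $\sigma$ by (\ref{eq:sign}), and apply (\ref{eq:update})
    \EndWhile
    \State $z_u\leftarrow z_u\pi/\rho$ if $u\in R$, and $z_u\leftarrow0$ otherwise \Comment{closing update}
  \EndIf
\EndFor
\State \Return the set $S$ obtained by applying Claim \ref{cl:pipage} to $z$
\end{algorithmic}
\end{algorithm}

Ordinary pipage rounding would use a linear $h$. That would harm a partner whose turn is still to come, because its bound $g_v$ is concave. The exponential $h$ protects the partners at the expense of $u$. The element $u$ is repaid at the end of its turn, when its bound rises to $g_u(t)=t$.

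\subsection{Analysis}

\begin{theorem}\label{thm:round}
Let $y\in\mathcal P$, let $0\leq z_u\leq\lambda(1-e^{-y_u})$ for all $u$, and let $R$ be a $p$-sample. Algorithm~\ref{alg} runs in polynomial time, makes no value query, and returns an independent set $S\subseteq R$. Over the choice of $R$ and the coins of the algorithm, $\Pr[u\in S]=z_u$ for all $u$, and $\E[f(S)]\geq F(z)$ for every submodular $f$.
\end{theorem}

\begin{theorem}\label{thm:main}
For all $p\in(0,1]$ and $\epsilon>0$, a polynomial-time algorithm with full access achieves, under any matroid constraint, the ratio $\min\{p,1-1/e\}-\epsilon$ for monotone submodular functions and the ratio $(1-q)\ln\frac1{1-q}-\epsilon$ for non-monotone ones. For monotone functions, no algorithm with polynomially many queries achieves $\min\{p,1-1/e\}+\epsilon$.
\end{theorem}

We first bound the running time. Since $y$ is an interior point of the segment $[y^-,y^+]$, the segment lies in the smallest face of $\mathcal B$ that contains $y$. A step therefore either reaches $y_u=b$ and ends the walk, or moves $y$ to a face of smaller dimension. There are at most $2n$ steps in total, and each takes polynomial time.

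The first lemma explains the choice of $b$.

\begin{lemma}\label{lem:b}
For $0<a\leq1$, the parameters in (\ref{eq:param}) satisfy $b\rho\geq\lambda(1-e^{-a})$.
\end{lemma}
\begin{IEEEproof}
There are two cases.

1) $\rho=\pi$. Since $b\leq1$, Jensen's inequality gives
\[
\frac{e^b-1}{b}=\int_0^1(e^{t})^b\,dt\leq(e-1)^b\leq e^{3b/5}\leq e^a .
\]
Hence $b\pi\geq(e^a-1)e^{-a}=1-e^{-a}$, and $\lambda\leq1$.

2) $\rho=p$. As $p\geq\lambda\alpha$, it is enough to show $b\alpha\geq1-e^{-a}$. For $b=1$ this follows from $a\leq1$. For $b=\frac53a$ it follows from $\frac53\alpha\geq1$ and $a\geq1-e^{-a}$.
\end{IEEEproof}

By the \emph{history} we mean the sequence of values that $(y,z)$ has taken so far. It does not include the target. The next lemma gives an equivalent description of the algorithm, in which the walk runs first and the sample is consulted afterwards. It expresses the fact that (\ref{eq:sign}) is a Doob transform.

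\begin{lemma}\label{lem:law}
Given the history, each step has sign $\sigma$ with probability $\mu^\sigma$. Given a history in which the walk of $u$ has just ended at $b$, we have $u\in R$ with probability $\rho/\pi$.
\end{lemma}
\begin{IEEEproof}
Condition on the history before the turn of $u$, which is independent of whether $u\in R$. Then
\[
\Pr[\text{target}=b,\ u\in R]=\rho,\qquad \Pr[\text{target}=b]=\pi=h(a).
\]
Fix a sequence of signs for the first steps of the walk. Let $M$ be the product of the corresponding numbers $\mu^\sigma$, and let $t$ be the resulting value of $y_u$. The ratios in (\ref{eq:sign}) telescope. So the sequence occurs together with target $b$ with probability $Mh(t)$, and together with target $0$ with probability $M(1-h(t))$. The sum is $M$, which proves the first statement.

If $t=b$, the second of these probabilities is zero, so the target is $b$. Given the target, the walk is independent of whether $u\in R$. This proves the second statement.
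\end{IEEEproof}

\begin{lemma}\label{lem:inv}
At all times $z\in[0,1]^\N$. Between turns, $z_v\leq g_v(y_v)$ for all $v$.
\end{lemma}
\begin{IEEEproof}
The bounds hold initially, and raising $y$ preserves them. Consider the turn of $u$. If $y_u=0$, then $z_u=0$ and nothing changes.

Otherwise, take a step with partner $v$. The sum $s=y_u+y_v$ is constant on the segment, and by (\ref{eq:mu}) the $\mu$-average of $e^{y^\pm_u}$ is $e^{y_u}$. On the segment, $g_v(y_v)$ equals either $\lambda(1-e^{-s}e^{y_u})$ or $s-\ln(e^{y_u})$. Both are convex functions of $e^{y_u}$, so
\[
\mu^-g_v(y^-_v)+\mu^+g_v(y^+_v)\geq g_v(y_v)\geq z_v .
\]
By (\ref{eq:update}), the new value of $z_v$ is at most $g_v(y^\sigma_v)$.

It remains to consider $u$ itself. Let $\zeta\leq\lambda(1-e^{-a})$ be the value of $z_u$ at the start of the turn. Throughout the walk $z_u=\zeta h(y_u)/\pi\leq\zeta/\rho$, and $\zeta/\rho\leq b\leq1$ by Lemma~\ref{lem:b}. If the walk ends at $0$, then $z_u=0$. If it ends at $b$, the closing update sets $z_u$ to $0$ or to $\zeta/\rho\leq b$. In all cases $z_u\leq y_u$ at the end of the turn.
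\end{IEEEproof}

\begin{lemma}\label{lem:mart}
Given the history, each update preserves the expectation of $z$ and does not decrease the expectation of $F(z)$.
\end{lemma}
\begin{IEEEproof}
Let $d_u$ and $d_v$ be the changes of $z_u$ and $z_v$ in a step. By Lemma~\ref{lem:law}, (\ref{eq:mu}) and (\ref{eq:update}), both have mean zero. Since $h$ and $g_v$ are increasing, we have $d_u\geq0\geq d_v$ for $\sigma=+$ and $d_u\leq0\leq d_v$ for $\sigma=-$. By multilinearity, $F$ changes by exactly
\[
d_u\,\partial_uF(z)+d_v\,\partial_vF(z)+d_ud_v\,\partial_u\partial_vF(z).
\]
The first two terms have mean zero, and the third is non-negative.

The closing update changes only $z_u$, and $F$ is affine in $z_u$. If the walk ended at $0$, then $z_u$ stays zero. Otherwise Lemma~\ref{lem:law} shows that $z_u$ is multiplied by $\pi/\rho$ with probability $\rho/\pi$ and by zero with the remaining probability. Its expectation is unchanged.
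\end{IEEEproof}

The two theorems now follow.

\begin{IEEEproof}[Proof of Theorem \ref{thm:round}]
Let $y^*$ and $z^*$ be the vectors after the last turn. Lemma~\ref{lem:inv} gives $z^*\leq y^*$, so $z^*\in\mathcal P$. An element outside $R$ has $z_u=0$ after its turn, and all later updates are multiplicative. Thus $z^*$ is supported on $R$, and so is $S$. Lemma~\ref{lem:mart} gives $\E[z^*]=z$ and $\E[F(z^*)]\geq F(z)$ for the input vector $z$. Claim~\ref{cl:pipage} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $T=\ln\frac1{1-q}\leq1$. Compute $y$ and $z$ by Claim~\ref{cl:mcg}, without looking at $R$. The function $w\mapsto1-(1-w)^T$ is convex, vanishes at $0$, and equals $q$ at $w=\alpha$. It is therefore at most $\lambda w$ on $[0,\alpha]$. Taking $w=1-e^{-y_u}$ gives $z_u\leq\lambda(1-e^{-y_u})$, so Theorem~\ref{thm:round} applies. The two ratios are $1-e^{-T}-\epsilon=q-\epsilon$ and $Te^{-T}-\epsilon=(1-q)\ln\frac1{1-q}-\epsilon$.

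For the upper bound, take $f(S)=|S\cap A|$ for a base $A$. Every $S\subseteq R$ has $\E[f(S)]\leq p\,f(OPT)$. Moreover, an algorithm with ratio $1-1/e+\epsilon$ could draw $R$ itself and so achieve this ratio for the ordinary problem. That requires superpolynomially many queries, even under a cardinality constraint \cite{NW,Vondrak}.
\end{IEEEproof}

\section{Algorithms with Sample Access}\label{sec:sample}

In this section $f$ is monotone. As in \cite{FHK,LST}, we analyze an equivalent run on $\N$ that \emph{inspects} an element, that is, reveals whether it was sampled, only when it wants to select it. An element found to be unsampled is discarded. Ties are broken by a fixed order of $\N$.

\subsection{Cardinality Constraints}

SDTGA sets $d=\max_{u\in R}f(\{u\})$ and goes through the thresholds $\theta=d,(1-\epsilon)d,\dots$ while $\theta\geq\epsilon d/r$. For each threshold it scans $R$ in the fixed order and adds every element that fits and has marginal gain at least $\theta$. (If $R$ is empty or $d=0$, it stops at once.) This algorithm does profit from $p>1/2$.

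\begin{theorem}\label{thm:card}
Under the constraint $|S|\leq r$, SDTGA has ratio $(1-2\epsilon)\min\{p,1-1/e\}$ for every $p\in(0,1]$, using $O(\frac{pn}\epsilon\ln\frac r\epsilon)$ queries in expectation.
\end{theorem}

The query bound is that of \cite{LST}. For the ratio, let $\psi(j,m)=1-e^{-\min\{j,m\}/m}$ for $m\geq1$, let $\psi(j,0)=0$, and put $U(j,m)=m\psi(j,m)$.

\begin{lemma}\label{lem:U}
For integers $j,m\geq1$,
\[
p+\lambda\big[pU(j-1,m-1)+(1-p)U(j,m-1)\big]\geq\lambda U(j,m).
\]
\end{lemma}
\begin{IEEEproof}
Put $A=U(j,m)-U(j-1,m-1)$ and $B=U(j,m)-U(j,m-1)$. We must show $\lambda(pA+(1-p)B)\leq p$. If $j\geq m$, then $A=B=\alpha$ and we are done.

Let $j<m$, and put $\phi(x)=\int_0^xte^{-t}dt$. For real $0\leq j\leq m$, the partial derivatives of $U$ are $e^{-j/m}$ and $\phi(j/m)$. Therefore $0\leq B\leq A$, and
\[
B\leq\phi\Big(\frac j{m-1}\Big),\qquad 1-A=\int_0^1\tau_te^{-\tau_t}dt,\quad\text{where }\tau_t=\frac{j-t}{m-t}\geq\frac jm(1-t).
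\]
The function $te^{-t}$ increases on $[0,1]$, so $\phi$ is convex there. It follows that
\[
B\leq\frac j{m-1}\phi(1),\qquad 1-A\geq\frac jm\int_0^1(1-t)e^{-(1-t)}dt=\frac jm\phi(1).
\]
Thus $B\leq\frac32(1-A)$ for $m\geq3$. The same holds for $(j,m)=(1,2)$, where $B<0.16$ and $1-A>0.21$. Since $\frac32<e-1=\frac\alpha{1-\alpha}$, we obtain
\[
(1-\alpha)B\leq\alpha(1-A).
\]
For $p\geq\alpha$ this gives $(1-p)B\leq p(1-A)$, as required. For $p<\alpha$ it gives $pA+(1-p)B\leq\alpha A+(1-\alpha)B\leq\alpha=p/\lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:card}]
The equivalent run first inspects the elements in order of decreasing singleton value until it finds a sampled one. This determines $d$ and the first selected element. (If $d=0$, it selects that element and stops, which does not change the value.) It then performs the scans on all uninspected elements, and inspects $u$ when $|S|<r$ and $\Delta f(u|S)\geq\theta$.

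When $u$ is inspected, every uninspected element has marginal gain at most $H=\Delta f(u|S)/(1-\epsilon)$. This is clear up to the end of the first scan. Later it holds because these elements failed the previous threshold.

Let $Q$ be the set of uninspected elements of $OPT$. Put $m=|Q|$, $j=r-|S|$, $D=f(S\cup Q)-f(S)$, and
\[
W=\frac{f(S)}{1-\epsilon}+\lambda\psi(j,m)D .
\]
We show that an inspection does not decrease $W$ in expectation. This is obvious for $m=0$, so let $m\geq1$ and write $\psi=\psi(j,m)$. Submodularity gives $D\leq mH$. Whatever the outcome of the inspection, $D$ decreases by at most $H$.

1) $u\notin Q$. If $u\notin R$, nothing changes. Otherwise let $\psi'=\psi(j-1,m)$, which satisfies $0\leq m(\psi-\psi')\leq1-\psi'$. The change of $W$ is at least
\[
H(1-\lambda\psi')-\lambda(\psi-\psi')D\geq H(1-\lambda)\geq0 .
\]

2) $u\in Q$. Let $\bar\psi=p\psi(j-1,m-1)+(1-p)\psi(j,m-1)$, so that $\lambda\bar\psi\leq\lambda\alpha\leq p$. By Lemma~\ref{lem:U}, the expected change of $W$ is at least
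\[
(p-\lambda\bar\psi)H+\lambda(\bar\psi-\psi)D\geq\frac Dm\big[p+\lambda(m-1)\bar\psi-\lambda m\psi\big]\geq0 .
\]

Initially $W=q\,f(OPT)$. At the end, either $j=0$ and $\psi=0$, or every uninspected element has marginal gain at most $\frac{\epsilon d}{(1-\epsilon)r}$. In the second case $D\leq\frac\epsilon{1-\epsilon}f(S)$. So in both cases $W\leq\frac{1+\epsilon}{1-\epsilon}f(S)$, and the theorem follows.
\end{IEEEproof}

\subsection{Matroids of Small Rank}

\begin{theorem}\label{thm:fpt}
Under any matroid constraint, an algorithm with sample access achieves the ratio $\min\{p,1-1/e\}-\epsilon$ using $2^{O(r/\epsilon^2)}n$ queries and operations.
\end{theorem}

Let $L=\lceil2/\epsilon\rceil$. For an independent set $E\subseteq X$, we define a continuous greedy procedure $\mathrm{CG}(E,X)$ with large steps, in the manner of \cite{BV}. It starts from $x=\one_E$ and performs $L$ rounds. Each round extends $E$ to a base of $X$, one element at a time. It always picks the feasible element $u$ with the largest $w_u(x)=(1-x_u)\partial_uF(x)$, and at once increases $x_u$ by $(1-x_u)/L$.

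The output is at most the average of the $L$ bases, so it lies in $\mathcal P$. Its support has at most $rL$ elements, so each value $w_u(x)$ can be computed exactly with $2^{O(rL)}$ queries.

\begin{lemma}\label{lem:cg}
Let $\gamma=1-(1+1/L)^{-L}\geq\alpha-1/L$. If $E\subseteq A\subseteq X$ and $A\in\I$, then $x=\mathrm{CG}(E,X)$ satisfies $F(x)\geq(1-\gamma)f(E)+\gamma f(A)$.
\end{lemma}
\begin{IEEEproof}
Let a round lead from $x'$ to $x''$. List $A\setminus E$ as $o_1,o_2,\dots$ by decreasing $w_o(x'')$. By the exchange axiom, one of $o_1,\dots,o_i$ is feasible after $i-1$ picks. The weights only decrease as $x$ grows, so the $i$-th pick exists and increases $F$ by at least $w_{o_i}(x'')/L$. By (\ref{eq:grad}), $F(x'')-F(x')\geq(f(A)-F(x''))/L$. Iterating over the $L$ rounds proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fpt}]
The algorithm explores a tree with $L$ levels whose root is $E=\emptyset$. At node $E$ it computes $x=\mathrm{CG}(E,R)$. The children of the node are the independent subsets of the support of $x$. It returns the best independent subset of any computed support. By Claim~\ref{cl:pipage}, the output is worth at least every computed $F(x)$. The tree has $2^{O(rL^2)}$ nodes, which gives the complexity.

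We follow one branch. Let $Z_i$ be the set of elements of $OPT$ inspected in its first $i$ calls, and let $E_i=Z_i\cap R$, with $Z_0=\emptyset$. The $i$-th call computes $x^i=\mathrm{CG}(E_{i-1},R)$. Every sampled element inspected in this call is picked, so $E_i$ is indeed a child of $E_{i-1}$.

Let $X_i$ be $\N$ without the elements discarded in the first $i$ calls. Each pick of the $i$-th call lies in $X_i$ and is the best feasible choice in a superset of $X_i$. Each round ends only when that superset has no feasible element. Hence $x^i=\mathrm{CG}(E_{i-1},X_i)$. (Consistency properties of this kind are also used in \cite{BENW}.)

Order $OPT$, and let $c(o)$ be the marginal gain of $o$ with respect to its predecessors. Extend $c$ additively. Then $c(OPT)=f(OPT)$, and $f(A)\geq c(A)$ for all $A\subseteq OPT$. Lemma~\ref{lem:cg} with $A=E_{i-1}\cup(OPT\setminus Z_i)\subseteq X_i$ gives
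\[
F(x^i)\geq c(E_{i-1})+\gamma\big(f(OPT)-c(Z_i)\big).
\]
The decision to inspect an element is made before its coin is seen, so $\E[c(E_i)]=p\,\E[c(Z_i)]$. Write $\E[c(Z_i)]=t_if(OPT)$, where $0=t_0\leq t_1\leq\dots\leq t_L\leq1$. Some $i$ has $t_i-t_{i-1}\leq1/L$. For this $i$, the ratio is at least
\[
pt_{i-1}+\gamma(1-t_{i-1})-1/L\geq\min\{p,\gamma\}-1/L\geq q-\epsilon .
\]
\end{IEEEproof}

\subsection{General Matroids in Polynomial Time}

\begin{theorem}\label{thm:poly}
Fix $p\in(\frac12,1)$ and $\epsilon>0$, and define $s\in(0,1)$ by $1-p=s^2/(1+s)$. Under any matroid constraint, a polynomial-time algorithm with sample access achieves the ratio
\begin{equation}\label{eq:curve}
1-\frac{e^{s-1}}{1+s}-\epsilon\ \geq\ \frac1e+\Big(1-\frac2e\Big)p-\epsilon .
\end{equation}
\end{theorem}

For small $\epsilon$ this exceeds both $1/2$ and $p(1-1/e)$. The algorithm uses a scaled version of Sample Greedy as the starting point for a swap process like that of \cite{GKSS}. The analysis of the second phase follows that paper.

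\begin{IEEEproof}
Let $R_0$ be a $p_0$-sample with $p_0=1/(1+s)$. Give each element an independent Poisson clock of intensity $1/t$ on $[s,1]$. An element lies outside $R_0$ and never rings with probability $(1-p_0)s=1-p$. So $R_0$ and the clocks can be drawn conditionally on $R$ in such a way that only elements of $R$ take part. Assume first that $F$ can be evaluated exactly.

1) \textit{Greedy phase.} Build a base $S$ of $R_0$ by repeatedly adding the feasible element that maximizes $F(s\one_{S+u})$. In the equivalent run, maintain a set $Q\subseteq OPT$ of uninspected elements with $S\cup Q\in\I$, starting from $Q=OPT$. When $u\in Q$ is inspected, remove it from $Q$. When $u\notin Q$ is selected, remove at most one element from $Q$ to restore independence. At the end $Q$ is empty.

Apply (\ref{eq:grad}) to $A=OPT$ and the final point $x=s\one_S$. Charge the term of each $o\in OPT$ to the inspection that removed $o$ from $Q$. Let $H=\partial_uF(s\one_S)$ at the moment when $u$ is inspected. The charge is at most $H$, and it is at most $(1-s)H$ if $o=u$ and $u$ is selected. So the expected charge is at most $(1-p_0s)H=p_0H$ if $u\in Q$, and at most $p_0H$ if $u\notin Q$. The expected gain in $F$ is $p_0sH$. Summing over the inspections gives $f(OPT)-\E[F(x)]\leq\E[F(x)]/s$, that is,
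\[
f(OPT)-\E[F(x)]\leq\frac{f(OPT)}{1+s}.
\]

2) \textit{Swap phase.} When $u$ rings at time $t$, replace $S$ by the independent set $A$ that maximizes $F(t\one_A)$ among $S$, $S+u$ and the sets $S-v+u$. By the exchange theorem \cite[Cor.~39.12a]{Schrijver}, there is a map $\kappa:OPT\to S\cup\{\bot\}$ that fixes $OPT\cap S$, takes each value in $S$ at most once, and satisfies $S-\kappa(o)+o\in\I$. Here $\bot$ means that nothing is removed, and $\partial_\bot F=0$.

A ring of $o\in OPT$ gains at least $t(\partial_oF-\partial_{\kappa(o)}F)$, with the derivatives taken at $t\one_S$. No ring loses value. So $V(t)=\E[F(t\one_S)]$ satisfies
\[
V'(t)\geq\E\Big[\sum_{v\in S}\partial_vF+\sum_{o\in OPT}\big(\partial_oF-\partial_{\kappa(o)}F\big)\Big]\geq\E\Big[\sum_{o\in OPT}\partial_oF\Big]\geq f(OPT)-V(t).
\]
Integrating from $s$ to $1$ gives $f(OPT)-\E[f(S)]\leq\frac{e^{s-1}}{1+s}f(OPT)$. The inequality in (\ref{eq:curve}) follows from $e^s-1-s\leq(e-2)s^2$.

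Finally, each decision compares at most $n+2$ numbers $F(t\one_A)$ with $A\in\I$. Each is the mean of a random variable in $[0,f(OPT)]$. Thus $\mathrm{poly}(n/\eta)$ queries estimate them with expected maximum error at most $\eta f(OPT)$. In the equivalent run of the first phase, estimates are drawn once for each set $S$, also for the unsampled elements. The errors change the charges and the integrated bound on $V'$ by $O(n^2\eta/s)f(OPT)$ in total, so it suffices to take $\eta=\Theta(\epsilon s/n^2)$.
\end{IEEEproof}

\section{Conclusions}

For monotone submodular maximization under a matroid constraint, the loss from sampling and the loss from computation do not compound. The best polynomial-time ratio within a $p$-sample is $\min\{p,1-1/e\}$, so a larger sample helps exactly up to $p=1-1/e$. When the queries are also confined to the sample, we have reached this ratio in polynomial time for cardinality constraints and for matroids of logarithmic rank. Whether this is possible for all matroids remains open. At $p=1-1/e$, the best ratio in that model lies between $0.541$ and $1-1/e$.

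\end{document}
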